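\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[top=2.2cm,bottom=2.2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cx}{C_{\rm x}}
\newcommand{\post}{\hat{\rho}_\lambda}
\newcommand{\Rhat}{\widehat{R}}

\begin{document}

\title{\bf Sparse classification by exponential weighting with hinge loss:\\ a short proof without the margin condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Mai's oracle inequalities for high-dimensional binary classification by exponential weights with the hinge loss and a heavy-tailed sparsity prior. We give a short, self-contained proof in which the slow rate, the fast rate and the contraction results all come from one inequality. It uses the moment generating function of a Bernoulli variable and a direct lower bound on the normalizing constant of the pseudo-posterior. No relative entropy or variance estimate is involved. The proof also shows that the fast rate does not need the margin assumption, and it lowers the factor in front of the Bayes risk from $1+3C'$ to $1+2C'$.
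\end{abstract}

\section{Introduction}

When a classifier has more coefficients than there are observations, useful guarantees require some structure, and sparsity is the usual choice. Penalized logistic regression exploits it at the minimax rate \cite{AG}. Exponential weighting with a heavy-tailed prior is an alternative that needs no eigenvalue condition on the design \cite{DT}. Mai \cite{Mai} combined this prior with the empirical hinge loss. His main results bound the prediction error by a multiple of the Bayes risk $R^*$ plus a remainder. Up to logarithms, the remainder for an $s^*$-sparse Bayes classifier is $s^*/\sqrt n$ in general \cite[Theorem 1]{Mai}, and $s^*/n$ under a margin assumption \cite[Theorem 3]{Mai}.

The proofs in \cite{Mai} are PAC-Bayesian, as in the earlier analysis of 1-bit matrix completion in \cite{CA}. They control the excess loss by Hoeffding's inequality for the slow rate, and by Bernstein's inequality and the margin assumption for the fast rate. They then apply the Donsker--Varadhan formula twice and introduce a comparison distribution, whose second moment and relative entropy are estimated by three results of \cite{DT}. A further lemma controls the empirical Bayes risk. The later paper \cite{Mai2} uses the same comparison distribution to prove bounds in expectation, under different hypotheses that again include a margin condition. We know of no other proof of the theorems of \cite{Mai}.

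Our proof rests on two observations. The first is that the excess loss need not be considered at all. In \cite{Mai}, the hinge risk of the Bayes classifier is assumed to be at most $1+C'$ times its zero-one risk. Since an expected hinge risk is never below $2R^*$, this forces $C'\ge1$ or $R^*=0$. The factors $1+2C'$ and $1+3C'$ in the theorems therefore leave room to lose a factor $3/2$ on the whole risk, and at that price a Bernoulli moment bound gives the fast rate. The second observation is that the prior matters only through the normalizing constant of the pseudo-posterior, which a shift of variable bounds directly. This replaces the variational formula, the comparison distribution and the imported estimates.

The ingredients have well-known precedents. For the value $2R^*$ of the minimal hinge risk, see \cite{Zhang,BJM}. That a leading constant above one permits fast rates without a margin condition is a theme of \cite{LM}. In PAC-Bayesian form it appears in Catoni's work \cite{Catoni}, and our factor $1-\lambda/(2n)$ is the one in \cite[Theorem 2]{McAllester}. Bounding the numerator and denominator of a posterior separately goes back to Schwartz \cite{Schwartz}; see \cite{SM,Maurer} for Gibbs posteriors. The idea of translating this prior, and the resulting complexity term, are due to Dalalyan and Tsybakov \cite{DT}. Our contribution is to show that these elementary ideas suffice for the theorems of \cite{Mai}, with one hypothesis fewer. None of the cited results is used in the proofs.

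Section \ref{sc_problem} fixes the setting, Section \ref{sc_results} states the results, and Section \ref{sc_discussion} discusses them. All proofs are in Appendix \ref{sc_proofs}.

\section{Problem and method}
\label{sc_problem}

\subsection{Problem statement}

The setting is that of \cite{Mai}. We observe independent pairs $(x_i,Y_i)\in\mathbb{R}^d\times\{-1,1\}$, $i=1,\dots,n$. For $\beta\in\mathbb{R}^d$, put
$$
r_n(\beta)=\frac1n\sum_{i=1}^n\mathbf{1}\{Y_i\beta^\top x_i<0\},
\qquad
R(\beta)=\E\, r_n(\beta).
$$
For identically distributed pairs, $R$ is the prediction error. For a fixed design, it is the prediction error averaged over the design points.

The Bayes classifier is ${\rm sign}(\beta^{*\top}x)$, and we write $R^*=R(\beta^*)$ and $r_n^*=r_n(\beta^*)$. As it predicts the more likely label,
\begin{equation}
\label{eq_bayes}
q_i:=\Prob(Y_i\beta^{*\top}x_i<0\mid x_i)\le 1/2 .
\end{equation}
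Sparsity means that $\|\beta^*\|_0\le s^*$ for an integer $s^*$ with $1\le s^*<n<d$.

\subsection{The method}

Given $\lambda>0$ and a prior $\pi$, the pseudo-posterior is
$$
\post(\beta)\propto e^{-\lambda r_n^h(\beta)}\pi(\beta),
\qquad\text{where}\quad
r_n^h(\beta)=\frac1n\sum_{i=1}^n(1-Y_i\beta^\top x_i)_+\ \ge\ r_n(\beta).
$$
We treat its integrated risk and the risk of a single draw together. Throughout, $\Rhat$ stands for either one of
$$
\int R\,d\post
\qquad\text{or}\qquad
R(\hat\beta)\ \text{ with }\hat\beta\sim\post .
$$
In the second case, probabilities refer to the sample and the draw jointly.

\subsection{A sparsity-inducing prior}

For $\tau>0$, let $w$ be the probability density on $\mathbb{R}^d$ given by
$$
w(\beta)\propto\prod_{j=1}^d(\tau^2+\beta_j^2)^{-2}.
$$
The prior $\pi$ of \cite{DT,Mai} is $w$ conditioned on the ball $B_1(C_1)=\{\beta:\|\beta\|_1\le C_1\}$. As in \cite{Mai}, every statement below requires that $\|\beta^*\|_1\le C_1-2d\tau$.

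\section{Theoretical results}
\label{sc_results}

We keep the first two assumptions of \cite{Mai}.

\begin{assume}
\label{as_design}
For some constant $\Cx>0$, we have $\frac1n\sum_{i=1}^n\|x_i\|_2\le\Cx$.
\end{assume}

\begin{assume}
\label{as_hinge}
For some constant $C'>0$, we have $r_n^h(\beta^*)\le(1+C')r_n^*$.
\end{assume}

Both are understood to hold almost surely. Section \ref{sc_event} covers the case where they hold only for some samples. We fix $\epsilon\in(0,1)$, and $c$ denotes constants that depend only on $C_1$, $C'$ and $\Cx$.

\subsection{Bounds on prediction risk}

\begin{theorem}
\label{thm_slow}
Let Assumptions \ref{as_design} and \ref{as_hinge} hold, and take $\lambda=\sqrt{n\log(nd)}$ and $\tau=1/(n\sqrt d)$. With probability at least $1-2\epsilon$,
$$
\Rhat\le(1+2C')R^*+c\,\frac{s^*\sqrt{\log(n\sqrt d/s^*)}}{\sqrt n}+\frac{\log(1/\epsilon)}{\sqrt{n\log(nd)}} .
$$
\end{theorem}

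The two choices of $\Rhat$ give Theorems 1 and 2 of \cite{Mai}. Here and below, $\beta^*$ enters the bound only through the numbers $R^*$ and $s^*$, so the bound holds for all admissible $\beta^*$ at once.

\subsection{Improved bounds without the margin condition}

For the fast rate, \cite{Mai} assumes in addition that, for some $C\ge1$ and all $\beta$,
\begin{equation}
\label{eq_margin}
\E\Big[\big(\mathbf{1}\{Y\beta^\top x\le0\}-\mathbf{1}\{Y\beta^{*\top}x\le0\}\big)^2\Big]\le C\,[R(\beta)-R^*].
\end{equation}
We do not assume \eqref{eq_margin}. For us, $C$ is only a tuning parameter.

\begin{theorem}
\label{thm_fast}
Let Assumptions \ref{as_design} and \ref{as_hinge} hold. For any $C\ge1$, take $\lambda=2n/(3C+2)$ and $\tau=1/(n\sqrt d)$. With probability at least $1-2\epsilon$,
$$
\Rhat\le(1+2C')R^*+c\,C\,\frac{s^*\log(n\sqrt d/s^*)+\log(1/\epsilon)}{n}.
$$
\end{theorem}

This contains Theorems 3 and 5 of \cite{Mai}, which assume \eqref{eq_margin} and have the factor $1+3C'$.

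\begin{remark}
One may always take $C=1$, even when the constant in \eqref{eq_margin} is large. For example, let $x$ take the values $e_1$ and $e_2$ (the first two basis vectors), with $\Prob(Y=1\mid x)$ equal to $1$ and $1/2+\delta$ respectively, and let $\beta^*=e_1+e_2$. Both assumptions hold with $\Cx=C'=1$, whereas \eqref{eq_margin} at $\beta=e_1-e_2$ requires $C\ge1/(2\delta)$.
\end{remark}

The noiseless result \cite[Corollary 4]{Mai} uses a smaller $\tau$, and is recovered as well.

\begin{corollary}
\label{cor_noiseless}
Theorem \ref{thm_fast} also holds for $\tau=1/(nd)$. In particular, if $R^*=0$ and $\lambda=2n/5$, then $\Rhat\le c\,[s^*\log(n\sqrt d/s^*)+\log(1/\epsilon)]/n$ with probability at least $1-2\epsilon$.
\end{corollary}

\subsection{Sharp rates with known sparsity $s^*$}
\label{sc_known}

Another choice of parameters gives Propositions 6 and 7 of \cite{Mai}, again without \eqref{eq_margin}.

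\begin{proposition}
\label{prop_known}
Let Assumptions \ref{as_design} and \ref{as_hinge} hold, take $\tau=s^*/(n\sqrt d)$, and put $D=s^*\log(de/s^*)$. Each of the following bounds holds with probability at least $1-2\epsilon$:
\begin{align*}
\Rhat&\le(1+2C')R^*+c\sqrt{\frac Dn}+\frac{\log(1/\epsilon)}{\sqrt{nD}}
&&\text{if }\lambda=\sqrt{nD},\\
\Rhat&\le(1+2C')R^*+c\,C\,\frac{D+\log(1/\epsilon)}{n}
&&\text{if }\lambda=\frac{2n}{3C+2},\ C\ge1 .
\end{align*}
\end{proposition}

\subsection{Assumptions that hold only on an event}
\label{sc_event}

The two assumptions can also be read as conditions on the observed sample. The bounds of \cite{Mai} remain true under this reading, still without \eqref{eq_margin}.

\begin{proposition}
\label{prop_event}
Let $A$ be the event, of arbitrary probability, on which the inequalities in Assumptions \ref{as_design} and \ref{as_hinge} hold. In the bounds with $\lambda=2n/(3C+2)$, replace $1+2C'$ by the original factor $1+3C'$. Then, for each bound above, the probability that $A$ occurs and the bound fails is at most $2\epsilon$.
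\end{proposition}

\section{Discussion and Conclusion}
\label{sc_discussion}

The slow and fast rates of \cite{Mai} are one inequality, \eqref{eq_basic} below, evaluated at two values of $\lambda$. The fast rate is paid for by the factor in front of $R^*$, so it needs no margin condition, and the choice $\lambda=2n/5$ involves no unknown constant.

Like the original results, ours do not have leading constant one, so they give vanishing excess risk only when $R^*$ vanishes. For the hinge loss, fast rates with leading constant one call for conditions on the noise; see \cite{DT,Mai2}.

\appendix
\section{Proofs}
\label{sc_proofs}

Put
$$
L=\log\frac1\epsilon,\qquad
K=1+4s^*\log\frac{C_1}{s^*\tau},\qquad
Z=\int_{B_1(C_1)}e^{-\lambda r_n^h(\beta)}w(\beta)\,d\beta ,
$$
so that $\post$ has density $e^{-\lambda r_n^h}w/Z$ on $B_1(C_1)$. We use two lemmas, proved in Section \ref{sc_aux}.

\begin{lemma}
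\label{lem_Z}
For every sample that satisfies Assumption \ref{as_design},
$$
\frac1\lambda\log\frac1Z\le r_n^h(\beta^*)+2\Cx\tau\sqrt d+\frac K\lambda .
$$
\end{lemma}

\begin{lemma}
\label{lem_room}
Under Assumption \ref{as_hinge}, $R^*\le C'R^*$. Equivalently, $\frac32(1+C')R^*\le(1+2C')R^*$.
\end{lemma}

\paragraph{The basic inequality.}
For any $\lambda>0$, with probability at least $1-2\epsilon$,
\begin{equation}
\label{eq_basic}
\Big(1-\frac{\lambda}{2n}\Big)\Rhat
\le(1+C')\Big(\frac65R^*+\frac{3L}n\Big)+2\Cx\tau\sqrt d+\frac{K+L}\lambda .
\end{equation}

\begin{proof}
The variable $nr_n(\beta)$ is a sum of independent Bernoulli variables, whose means $p_i$ add up to $nR(\beta)$. Hence, for every real $t$,
$$
\E\, e^{tnr_n(\beta)}=\prod_{i=1}^n\big(1+(e^t-1)p_i\big)\le e^{(e^t-1)nR(\beta)} .
$$
Let $\gamma=1-\lambda/(2n)$. Take first $t=-\lambda/n$, for which $e^t-1\le t+t^2/2$, and then $t=1/3$, for which $e^t-1\le2/5$. This gives
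$$
\E\, e^{\gamma\lambda R(\beta)-\lambda r_n(\beta)}\le1,
\qquad
\E\, e^{n(r_n^*/3-2R^*/5)}\le1 .
$$
By Jensen's inequality (an equality when $\Rhat=R(\hat\beta)$), the bound $r_n^h\ge r_n$ and Fubini's theorem,
\begin{equation}
\label{eq_chain}
\E\big[Ze^{\gamma\lambda\Rhat}\big]
\le\E\Big[Z\int e^{\gamma\lambda R}\,d\post\Big]
\le\int\E\big[e^{\gamma\lambda R(\beta)-\lambda r_n(\beta)}\big]w(\beta)\,d\beta\le1 .
\end{equation}
By Markov's inequality, each of the bounds
$$
\gamma\Rhat\le\frac1\lambda\log\frac1Z+\frac L\lambda,
\qquad
r_n^*\le\frac65R^*+\frac{3L}n
$$
fails with probability at most $\epsilon$. When both hold, Lemma \ref{lem_Z} and Assumption \ref{as_hinge} give \eqref{eq_basic}.
\end{proof}

It remains to substitute the parameters. Write $\ell=\log(n\sqrt d/s^*)$. Since $1\le s^*<n<d$, we have $\ell\ge\frac12\log d\ge\frac12$ and $\ell\le\log(nd)\le4\ell$. For $\tau=1/(n\sqrt d)$,
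\begin{equation}
\label{eq_sizes}
\tau\sqrt d\le1/n,\qquad K\le c\,s^*\ell .
\end{equation}

\subsection{Proof for slow rate}

\begin{proof}[\bf Proof of Theorem \ref{thm_slow}]
As $\Rhat\le1$, the claim is trivial if $L>\lambda$. Otherwise, use $\Rhat\le1$, $L\le\lambda$ and Lemma \ref{lem_room} in \eqref{eq_basic} to get
\begin{equation}
\label{eq_slow}
\Rhat\le(1+2C')R^*+(4+3C')\frac\lambda n+2\Cx\tau\sqrt d+\frac K\lambda+\frac L\lambda .
\end{equation}
Here $\sqrt{n\ell}\le\lambda\le2\sqrt{n\ell}$, so by \eqref{eq_sizes} the three middle terms are at most $c\,s^*\sqrt{\ell/n}$.
\end{proof}

\subsection{Proof for fast rate}

\begin{proof}[\bf Proof of Theorem \ref{thm_fast} and Corollary \ref{cor_noiseless}]
Now $1-\lambda/(2n)\ge4/5$ and $1/\lambda\le5C/(2n)$. Multiplying \eqref{eq_basic} by $5/4$ gives
\begin{equation}
\label{eq_fast}
\Rhat\le\frac32(1+C')R^*+c\,\tau\sqrt d+c\,C\,\frac{K+L}n .
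\end{equation}
Lemma \ref{lem_room} and \eqref{eq_sizes} yield the theorem. Since $\log(nd/s^*)\le2\ell$, the estimates \eqref{eq_sizes} also hold for $\tau=1/(nd)$, which yields the corollary.
\end{proof}

\subsection{Proof of auxiliary lemmas}
\label{sc_aux}

\begin{proof}[\bf Proof of Lemma \ref{lem_Z}]
The substitution $v\mapsto1/v$ shows that $\int_0^\infty v^2(1+v^2)^{-2}dv=\int_0^\infty(1+v^2)^{-2}dv$. So each coordinate has second moment $\tau^2$ under $w$, and by Markov's inequality the ball $U=\{u:\|u\|_2\le2\tau\sqrt d\}$ has $w$-mass at least $3/4\ge e^{-1}$. For $u\in U$, the Cauchy--Schwarz inequality gives
$$
\|\beta^*+u\|_1\le\|\beta^*\|_1+2d\tau\le C_1,
\qquad
r_n^h(\beta^*+u)\le r_n^h(\beta^*)+2\Cx\tau\sqrt d .
$$
By the triangle inequality in the plane,
$$
\sqrt{\tau^2+(\beta_j^*+u_j)^2}\le\sqrt{\tau^2+u_j^2}+|\beta_j^*|\le\Big(1+\frac{|\beta_j^*|}\tau\Big)\sqrt{\tau^2+u_j^2}.
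$$
Take the product over $j$, and apply the arithmetic--geometric mean inequality on $s^*$ indices that contain the support of $\beta^*$:
$$
\frac{w(u)}{w(\beta^*+u)}
\le\prod_{j=1}^d\Big(1+\frac{|\beta_j^*|}\tau\Big)^4
\le\Big(\frac{s^*\tau+\|\beta^*\|_1}{s^*\tau}\Big)^{4s^*}
\le e^{K-1}.
$$
Therefore
\[
Z\ge\int_Ue^{-\lambda r_n^h(\beta^*+u)}w(\beta^*+u)\,du
\ge e^{-\lambda[r_n^h(\beta^*)+2\Cx\tau\sqrt d]-K}. \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem_room}]
Let $m_i=\min(|\beta^{*\top}x_i|,1)$. The hinge loss $h_i=(1-Y_i\beta^{*\top}x_i)_+$ is at least $1+m_i$ if $Y_i\beta^{*\top}x_i<0$, and equals $1-m_i$ otherwise. Since $1-q_i\ge q_i$ by \eqref{eq_bayes},
$$
\E[h_i\mid x_i]\ge q_i(1+m_i)+(1-q_i)(1-m_i)\ge2q_i .
$$
Taking expectations in Assumption \ref{as_hinge}, we get $2R^*\le\E\, r_n^h(\beta^*)\le(1+C')R^*$.
\end{proof}

This completes the proof of Theorems \ref{thm_slow} and \ref{thm_fast}.

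\subsection{Proofs for Sections \ref{sc_known} and \ref{sc_event}}

\begin{proof}[\bf Proof of Proposition \ref{prop_known}]
Here $1/(s^*\tau)\le(d/s^*)^2$, so $K\le cD$. Also $\tau\sqrt d=s^*/n\le\min(D/n,\sqrt{D/n})$. Insert these estimates in \eqref{eq_slow} and \eqref{eq_fast}, using Lemma \ref{lem_room} for the latter.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop_event}]
The proof of \eqref{eq_basic} uses the assumptions only for the sample at hand. So \eqref{eq_basic} holds on $A$ outside an event of probability at most $2\epsilon$, and only Lemma \ref{lem_room} has to be replaced. If $C'\ge1/3$, then $\frac65(1+C')\le1+2C'$ and $\frac32(1+C')\le1+3C'$, which is all that is needed.

Let $C'<1/3$. The independent variables $W_i=\frac43\mathbf{1}\{Y_i\beta^{*\top}x_i<0\}-h_i$ have a nonnegative sum on $A$. With the notation of the proof of Lemma \ref{lem_room},
$$
\E[e^{W_i}\mid x_i]
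\le q_ie^{1/3-m_i}+(1-q_i)e^{m_i-1}
\le1+q_i\big(e^{1/3-m_i}+e^{m_i-1}-2\big)
\le1-q_i/5 .
$$
The second step uses $1-q_i\ge q_i$ and $e^{m_i-1}\le1$. The third holds because the bracket is convex in $m_i$ and is below $-1/5$ at $m_i=0$ and $m_i=1$. Hence $\Prob(A)\le\E\, e^{\sum_iW_i}\le e^{-nR^*/5}$.

If $\Prob(A)\le\epsilon$, there is nothing to prove. Otherwise $R^*\le5L/n$, so the term $\frac65R^*+3L/n$ in \eqref{eq_basic} is at most $9L/n$. The same substitutions as before then give all the bounds, with a larger $c$ and no term in $R^*$.
\end{proof}

\begin{remark}
The fast-rate argument of \cite{Mai} also works for a vector $\beta^*$ that is not a Bayes classifier but satisfies \eqref{eq_margin}, with ties counted in the same way on both sides. This lies outside the stated setting, but one change in our proof covers it. For $\lambda=2n/(3C+2)$, condition \eqref{eq_margin} and the inequality $e^{-v}\le1-v+\frac34v^2$ for $|v|\le1$ give
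$$
\E\, e^{-\lambda(r_n(\beta)-r_n^*)}\le e^{-\lambda(R(\beta)-R^*)/2}.
$$
Then \eqref{eq_chain} becomes $\E[Ze^{\lambda r_n^*+\lambda(\Rhat-R^*)/2}]\le1$. Markov's inequality and Lemma \ref{lem_Z} give, on $A$, the bound $\frac12(\Rhat-R^*)\le C'r_n^*+2\Cx\tau\sqrt d+(K+L)/\lambda$. With the same bound on $r_n^*$ as before, this is the fast rate with factor $1+\frac{12}5C'$.
\end{remark}

\end{document}
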